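# General Bounds for 1-Layer ReLU Approximation: Matching Exponents for $2\le p\le 4$ and a Factor $5/4$ in the Uniform Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast an individual function on the unit ball, in fixed dimension $d\ge2$, is approximated by one ReLU layer with unrestricted weights. Our focus is on norms stronger than $L_2$. Rate exponents are capped at 2, the barrier given by affine piece counting. We define a sampling bound from the sizes and overlaps of the ridgelet pieces of a function. For $2\le p\le4$, it gives the exact $L_p$ exponent of every bounded function with compact support in the open ball. If the function is also Hölder continuous, it gives the uniform exponent within a factor $5/4$. The range of $p$ cannot be extended upward: in the plane, the bound fails to be exact for a cutoff of $|x|$ whenever $p>4$. Also in the plane, $|x|^\gamma$ with $0<\gamma<2$ has uniform exponent 2 exactly when $\gamma=1$ or $\gamma\ge3/2$.**

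## I. INTRODUCTION

A single ReLU layer is the simplest neural network, and one would like to read off from a function how many nodes it needs. Bailey and Telgarsky [1] gave two bounds of wide scope for the uniform error. Counting affine pieces forces an error of order at least $1/n^2$ if the function is strongly convex somewhere. Sampling nodes from an integral representation gives error $O(1/\sqrt n)$. They asked for bounds that match.

The true rate varies with the function, so matching bounds must compute it from the function. In one dimension, Petrushev's theorem on free-knot splines does this [2]. For $d\ge2$, rates are known for many classes [3] [4] [5] [6], and there are $L_2$ lower bounds for radial functions [7]. DeVore, Nowak, Parhi and Siegel [8] pose the problem of describing the functions with a given $L_p$ rate. The recent inverse theorems of [9] [10] constrain either the hyperplanes or the coefficients.

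We combine the two laws of [1] into one bound. Cut the function into ridge pieces supported on thin slabs. Spending $m$ nodes on a slab reduces its error by $1/m^2$, and randomization makes the errors of different slabs add in squares. Optimizing the allocation of nodes gives an upper bound. Our main result is a converse. For bounded functions supported inside the ball and $2\le p\le4$, no choice of weights improves the exponent of this bound, up to the cap 2. For $p>2$ the answer depends on how the slabs overlap, and not only on the sizes of the pieces.

In the uniform norm we do not obtain an exact formula. For Hölder functions supported inside the ball, our upper and lower exponents differ by a factor of at most $5/4$; the factor in [1] is 4. The function $|x|$, one of the examples of [1], shows that our bound must lose something for every $p>4$.

Several ingredients come from earlier work. The decomposition is a version of Candès' ridgelets [11]. The link between ReLU layers, the Laplacian and the Radon transform appears in [12]. Our $L_4$ estimate adapts Córdoba's overlap argument [13], with slabs grouped as in [14]. Keeping large terms and sparsifying small ones is familiar from trigonometric approximation [15].

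## II. SETTING

Fix $d\ge2$. Let $B$ be the open unit ball, $\mathbb S$ the unit sphere, and $\|\cdot\|_p$ the norm of $L_p(B)$. Functions on $B$ are extended by zero. A network with $n$ nodes has the form

$$F(x)=\sum_{i=1}^n a_i\,\mathrm{ReLU}(v_i\cdot x+b_i),$$

with arbitrary real parameters. Let $E_n(f)_p$ be the infimum of $\|f-F\|_p$ over such networks, and put

$$\rho_p(f)=\sup\{a\in[0,2]:E_n(f)_p=O(n^{-a})\}.$$

Throughout, $2\le p\le\infty$ and

$$\kappa=\max(0,\tfrac12-\tfrac2p).$$

Constants may depend on $d$, $p$, fixed functions and fixed exponents. They never depend on $n$, on the scale, or on the weights of a network.

**Ridge pieces.** Fix an even $\varphi_0\in C_c^\infty(-2,2)$ equal to 1 on $[-1,1]$. For $j\ge1$ let $\varphi_j(\lambda)=\varphi_0(2^{-j}\lambda)-\varphi_0(2^{1-j}\lambda)$. At level $j$ we write $\delta=2^{-j}$. With $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$, define the profiles

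$$g_{j,\theta}(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\varphi_j(\lambda)|\lambda|^{d-1}\hat g(\lambda\theta)e^{i\lambda t}\,d\lambda.\tag{1}$$

Fourier inversion gives $g(x)=\sum_j\int_{\mathbb S}g_{j,\theta}(\theta\cdot x)\,d\theta$. The series converges in $L_p$ if $g\in L_p$ and $p<\infty$, and uniformly if $g\in C_c(B)$.

For $z=(\theta,t)$ and a univariate function $\psi$, write $\psi_z(x)=\psi((\theta\cdot x-t)/\delta)$. Call $\psi$ *admissible* if it is a Schwartz function whose Fourier transform vanishes near 0. For one fixed admissible $\psi$ and all $j\ge1$,

$$g_{j,\theta}(t)=\delta^{-d}\int g\,\psi_z,\qquad g''_{j,\theta}(t)=\delta^{-d-2}\int g\,(\psi'')_z.\tag{2}$$

For each $j$, fix a $c2^{-j}$-separated set $\Theta_j\subset\mathbb S$ and weights $w_\theta\asymp\delta^{d-1}$ that integrate all polynomials of degree at most $2^{j+5}$ exactly. Such rules exist by [16, Theorem 6.3.3].

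A *cell* of level $j$ is a triple $Q=(j,\theta,t)$ with $\theta\in\Theta_j$ and $t\in\delta\mathbb Z\cap[-1,1]$. There are $O(2^{jd})$ of them. Its center is $z_Q=(\theta,t)$. Its slab and amplitude are

$$P_Q=\{x\in B:|\theta\cdot x-t|\le\delta\},\qquad c_Q(g)=\delta^{d-1}\sup_{|t'-t|\le\delta}\big(|g_{j,\theta}(t')|+\delta^2|g''_{j,\theta}(t')|\big).$$

**The sampling bound.** For $0<\alpha\le2$ and a nonnegative sequence $c$ indexed by the cells of all levels, set

$$[c]_{\alpha,p}=\inf_{\pi}\Big\|\Big(\sum_Q c_Q^2\,\pi_Q^{-2\alpha}\,1_{P_Q}\Big)^{1/2}\Big\|_p,\qquad \|g\|_{\alpha,p}=\|g\|_p+[c(g)]_{\alpha,p}.$$

The infimum is over $\pi_Q\ge0$ with $\sum\pi_Q\le1$, and terms with $c_Q=0$ are omitted. Think of $\pi_Q$ as the share of the nodes spent on $Q$. At $p=2$ overlaps play no role, and $[c]_{\alpha,2}$ is the $\ell^\tau$ norm of $(c_Q|P_Q|^{1/2})$ with $1/\tau=\alpha+1/2$.

The associated $K$-functional and its exponent are

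$$K_n(f)_p=\inf_{g\in C_c^\infty(B)}\big(\|f-g\|_p+n^{-2}\|g\|_{2,p}\big),$$

$$\rho_p^*(f)=\sup\{a\in[0,2]:K_n(f)_p=O(n^{-a})\}.$$

We write $C^s$ for the Hölder class of order $s>0$, with $s=1$ meaning Lipschitz.

**Theorem II.1.** *Let $f$ be bounded and measurable, with compact support in $B$.*

*(a) If $2\le p\le4$, then $\rho_p(f)=\rho_p^*(f)$.*

*(b) If $2\le p\le4$ and $1-1/p\le\alpha<2$, then $\rho_p(f)>\alpha$ if and only if $\|f\|_{\alpha',p}<\infty$ for some $\alpha'\in(\alpha,2]$.*

*(c) If $f\in C^s$, then*

$$\rho_\infty^*(f)\le\rho_\infty(f)\le\tfrac54\rho_\infty^*(f),\qquad \frac1{\rho_\infty^*(f)}\le\frac1{\rho_\infty(f)}+\frac1{4s}.$$

This follows directly from Theorems III.1 and IV.1 below. For Lipschitz functions, (c) gives the width exponent $1/\rho_\infty$ within an additive $1/4$, in every dimension.

We will use two elementary facts. First, for finite or countable sums,

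$$\Big[\sum_i c^{(i)}\Big]_{\alpha,p}^{1/3}\le\sum_i\big[c^{(i)}\big]_{\alpha,p}^{1/3}.\tag{3}$$

To see this, mix nearly optimal allocations with weights proportional to $[c^{(i)}]_{\alpha,p}^{1/(1+\alpha)}$ and apply Minkowski's inequality. This proves (3) with the power $1/(1+\alpha)\ge1/3$, which is stronger. Second, taking $\pi_Q$ proportional to $2^{-(d+1)j}$ shows that

$$c_Q\le\varepsilon\,2^{-(3d+3)j}\ \text{ for all }Q\quad\Longrightarrow\quad[c]_{\alpha,p}\le C\varepsilon.\tag{4}$$

In particular, $\|g\|_{\alpha,p}<\infty$ for $g\in C_c^\infty(B)$.

## III. LOWER BOUND

The lower bound is an inverse theorem: fast approximation by any networks forces the sampling bound to be small.

**Theorem III.1.** *Let $f$ be bounded on $B$, and Hölder continuous if $p=\infty$. Suppose $E_n(f)_p=O(n^{-a})$ with $0<a\le2$, and let $\chi\in C_c^\infty(B)$. Put $\kappa'=\kappa$, or $\kappa'=\kappa\min(1,a/s)$ if $f\in C^s$. Then:*

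*(i) $\|\chi f\|_{\alpha,p}<\infty$ for $0<\alpha<a-\kappa'$;*

*(ii) $\rho_p^*(\chi f)\ge a/(1+\kappa'/2)$.*

We first show that a network has few significant cells per level, however large its weights are. We then control the overlap of their slabs.

### A. Networks have few significant cells

Let $Z=\mathbb S\times\mathbb R$. The points $z=(\theta,t)$ and $-z$ describe the same hyperplane $\theta\cdot x=t$, so we put $\operatorname{dist}(z,z')=\min(|z-z'|,|z+z'|)$. Let $Rv(z)$ be the integral of $v$ over this hyperplane.

On $B$, a network is an affine function plus $\sum_{i\le n}a_i\mathrm{ReLU}(\theta_i\cdot x-t_i)$, with $z_i=(\theta_i,t_i)\in\mathbb S\times(-1,1)$. Integration by parts gives

$$\int F\,\Delta v=\sum_i a_i\,Rv(z_i),\qquad v\in C_c^\infty(B).\tag{5}$$

Let $\mathcal G$ consist of the $G\in C_c^\infty(\mathbb S\times(-1,1))$ with $G(-z)=G(z)$. We use Helgason's range and support theorems [17, Chapter I, Theorems 2.4 and 2.6] in the following form. If $G\in\mathcal G$, and for every $k\ge0$ the moment $\int G(\theta,t)t^kdt$ is the restriction of a homogeneous polynomial of degree $k$, then $G=Rv$ for some $v\in C_c^\infty(B)$.

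For $G\in\mathcal G$, define $UG$ on $\mathbb R^d$ by $\widehat{UG}(\lambda\theta)=-\lambda^2\hat G(\theta,\lambda)$, where $\hat G$ is the transform in $t$. The Fourier slice theorem and Plancherel's theorem give

$$U(Rv)=\Delta v,\qquad \|UG\|_{L_2(\mathbb R^d)}=C_d\big\||\partial_t|^{(d+3)/2}G\big\|_{L_2(Z)}.\tag{6}$$

Expand $G=\sum_Y Y(\theta)G_Y(t)$ in a real orthonormal basis of spherical harmonics. Write $\ell$ for the degree of $Y$, and $\Pi_\ell$ for the orthogonal projection of $L_2(-1,1)$ onto the polynomials of degree at most $\ell$.

The next lemma uses the gaps between the $n$ kinks to repair the moments of $G$.

**Lemma III.2.** *There is $A=A(d)$ with the following property. Given $G\in\mathcal G$ and $z_1,\dots,z_n\in\mathbb S\times(-1,1)$, put*

$$D(G)=n^A\sum_Y(1+\ell)^A\|\Pi_\ell G_Y\|_{L_2(-1,1)}.$$

*There is $u\in L_2(B)$, orthogonal to affine functions, such that $\tilde G(\theta,t)=\int u(x)\,\mathrm{ReLU}(\theta\cdot x-t)\,dx$ agrees with $G$ at every $z_i$, and*

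$$\sup|\tilde G-G|+\|u-UG\|_{L_2(\mathbb R^d)}\le C\,D(G).$$

*Proof.* Fix $Y$. By mollifying an indicator function, choose an even $w\in C_c^\infty(-1,1)$ with $0\le w\le1$ such that:

- $w$ vanishes at all $\pm t_i$;
- $w=1$ on $(-1,1)$ outside a set of measure at most $(\ell+1)^{-2}$;
- $|w^{(k)}|\le C_k(n(\ell+1)^2)^k$.

By its Legendre expansion, a polynomial $q$ of degree at most $\ell$ satisfies $\sup q^2\le\frac12(\ell+1)^2\int q^2$ on $[-1,1]$. Hence $\int wq^2\ge\frac12\int q^2$. There is therefore a unique $P$ of degree at most $\ell$ with $\int wPq=\int G_Yq$ for all such $q$, and $\|P\|_{L_2}\le2\|\Pi_\ell G_Y\|_{L_2}$. Markov's inequality for polynomials now gives

$$\|wP\|_{C^{d+2}}\le C\,n^{d+2}(1+\ell)^{2d+5}\|\Pi_\ell G_Y\|_{L_2}.$$

Both $G_Y$ and $P$ have the parity of $\ell$. So the $k$th moment of $Y(\theta)(G_Y-wP)(t)$ vanishes unless $k-\ell$ is positive and even, in which case it is a multiple of $Y(\theta)|\theta|^{k-\ell}$. By Helgason's theorems, $Y(G_Y-wP)=Rv_Y$ with $v_Y\in C_c^\infty(B)$.

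Put $u=\sum_Y\Delta v_Y$, so that $\tilde G=\sum_Y Rv_Y$. The corrections $YwP$ vanish at the $z_i$. Convergence and the stated estimates follow from the last display, (6), and $\sup|Y|\le C(1+\ell)^{d/2}$. □

The coefficients $G_Y$ decay according to the smoothness of $G$, so $D(G)\le Cn^A\|G\|_{C^{k}}$ for some $k=k(d)\ge d+2$. For a network $F$ with these hyperplanes, we conclude that

$$\Big|\sum_i a_iG(z_i)\Big|=\Big|\int Fu\Big|\le Cn^A\|G\|_{C^k}\|F\|_2.\tag{7}$$

No separation of the hyperplanes is needed.

**Lemma III.3.** *Let $\chi\in C_c^\infty(2B)$ and let $\psi$ be admissible. For every $M$,*

$$|R(\chi\psi_z)(z')|\le C_M\big(1+\operatorname{dist}(z,z')/\delta\big)^{-M}.$$

*Proof.* The left side is bounded. Choose the sign of $z'=(\theta',t')$ so that $\theta\cdot\theta'\ge0$, and put $r=|z-z'|$.

If $|\theta-\theta'|\ge r/4$, the component of $\theta$ tangent to the hyperplane $z'$ has length at least $r/6$. Integrate by parts $M$ times in that direction, using the admissible antiderivatives of $\psi$. This gives $O((\delta/r)^M)$.

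Otherwise $|t-t'|\ge3r/4$. Then $|\theta\cdot x-t|\ge r/4$ on the part of that hyperplane in $2B$, and the decay of $\psi$ gives the same bound. □

**Lemma III.4.** *Let $\chi\in C_c^\infty(B)$, let $F$ have $n$ nodes, and put $g=\chi F$. Suppose $j\ge1$, $H\ge1$, and $z=(\theta,t)$ has distance at least $2H\delta$ from every $z_i$. Then for some $A'=A'(d)$ and every $M$,*

$$|g_{j,\theta}(t)|+|g''_{j,\theta}(t)|\le C_M(n/\delta)^{A'}(H^{-M}+\delta^M)\|F\|_2.$$

*Proof.* By (2), it suffices to bound $\int F\chi\psi_z$ for admissible $\psi$. If $\Psi$ is admissible with $\Psi''=\psi$, then

$$\chi\psi_z=\Delta(\delta^2\chi\Psi_z)-2\delta(\theta\cdot\nabla\chi)(\Psi')_z-\delta^2(\Delta\chi)\Psi_z.$$

Iterating on the last two terms gives $\chi\psi_z=\Delta v+O(\delta^M)$ uniformly. Here $v\in C_c^\infty(B)$ is a finite sum of functions covered by Lemma III.3, with constants uniform in $\theta$.

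Take an even smooth cutoff $\zeta$ on $Z$ that vanishes within distance $H\delta$ of $z$ and equals 1 at distance $2H\delta$ or more, with derivatives of order $m$ bounded by $C_m\delta^{-m}$. Put $G=\zeta\,Rv\in\mathcal G$. Then $\sup|G|\le CH^{-2M}$ by Lemma III.3, and $\|G\|_{C^{2k}}\le C\delta^{-2k}$. Interpolation of derivatives gives $\|G\|_{C^k}\le CH^{-M}\delta^{-k}$.

Since $G(z_i)=Rv(z_i)$, the claim follows from (5) and (7). □

### B. Overlap of slabs

**Lemma III.5.** *Let $\Lambda$ be a set of cells of level $j$, and let $S_\Lambda g=(\sum_{Q\in\Lambda}c_Q(g)^2\,1_{P_Q})^{1/2}$. For $g\in L_p(B)$,*

$$\|S_\Lambda g\|_p\le C(1+j)\min(|\Lambda|,2^j)^\kappa\|g\|_p.$$

*Proof.* The case $j=0$ is immediate. Let $j\ge1$. All sums below are over cells of level $j$.

*The cases $p=2$ and $p=\infty$.* We claim that

$$\sum_Q\delta\,c_Q(g)^2\le C\|g\|_2^2.\tag{8}$$

Let $z'_Q$ be a point where the supremum defining $c_Q(g)$ is attained. Take $\chi\in C_c^\infty(2B)$ equal to 1 on $B$. For admissible $\psi$, the Gram matrix of the functions $\delta^{-1/2}\chi\psi_{z'_Q}$ has entries of the form

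$$\delta^{-1}\int R(\chi^2\psi_z)(\theta',y)\,\psi\big((y-t')/\delta\big)\,dy=O\big((1+\operatorname{dist}(z,z')/\delta)^{-M}\big),$$

by Lemma III.3. The centers are $c\delta$-separated and $|z'_Q-z_Q|\le\delta$, so the absolute row sums are bounded. Schur's test and (2) prove (8).

As $|P_Q|\le C\delta$, (8) settles $p=2$. Also $c_Q(g)\le C\|g\|_\infty$ by (2). Together with (8), this settles $p=\infty$.

*The case $p=4$.* For dyadic $r\in[\delta,4]$, tile $\mathbb R^{d+1}$ by cubes $W$ of side $r$, and put

$$e_W(g)=\Big(\frac\delta r\sum_{z_Q\in W}c_Q(g)^2\Big)^{1/2}.$$

By (8), $\sum_W r\,e_W(g)^2\le C\|g\|_2^2$.

We also have $e_W(g)\le C\|g\|_\infty$. Indeed, fix a center $(\theta_0,t_0)\in W$. Let $g_0$ be the restriction of $g$ to $\{|\theta_0\cdot x-t_0|\le C_0r\}$, with $C_0=C_0(d)$ large. Then $\|g_0\|_2^2\le Cr\|g\|_\infty^2$, so (8) bounds $e_W(g_0)$. For each of the $O((r/\delta)^{d+1})$ centers in $W$, the decay of $\psi$ gives $c_Q(g-g_0)\le C_M(\delta/r)^M\|g\|_\infty$. This bounds $e_W(g-g_0)$.

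The map $g\mapsto(e_W(g))_W$ is sublinear. Give each $W$ mass $r$. The Marcinkiewicz interpolation theorem yields

$$\sum_W r\,e_W(g)^4\le C\|g\|_4^4.\tag{9}$$

If two slabs meet and we choose signs so that $\theta\cdot\theta'\ge0$, then $|t-t'|\le|\theta-\theta'|+2\delta$. Their intersection has volume at most $C\min(\delta,\delta^2/|\theta-\theta'|)$. Thus

$$|P_Q\cap P_{Q'}|\le\frac{C\delta^2}{\delta+\operatorname{dist}(z_Q,z_{Q'})}.$$

Group pairs by dyadic distance $r$. If $z_Q\in W$, then $z_{Q'}$ lies in one of boundedly many cubes near $W$ or $-W$. Hence, by (9),

$$\|S_\Lambda g\|_4^4\le\sum_{Q,Q'}c_Q^2c_{Q'}^2|P_Q\cap P_{Q'}|\le C\sum_r\sum_W r\,e_W(g)^4\le C(1+j)\|g\|_4^4.$$

Interpolating the sublinear operator $S_\Lambda$ between 2 and 4, and between 4 and $\infty$, finishes the proof. □

### C. Proof of Theorem III.1

*Mollification.* Take $\phi\in C_c^\infty(B)$ such that convolution with $\phi$ preserves affine functions, and also polynomials of degree at most $s$ if $f\in C^s$. Write $\phi_\sigma=\sigma^{-d}\phi(\cdot/\sigma)$. Put $b=a/s$ in the Hölder case and $b=1+ap$ otherwise. It suffices to prove the theorem with $\kappa'=\kappa\min(1,b)$.

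For $\sigma=n^{-b}$ and large $n$,

$$\|\chi f-\phi_\sigma*(\chi f)\|_p\le Cn^{-a}.\tag{10}$$

In the Hölder case this is Taylor's theorem. Otherwise, take a network $F$ with $n$ nodes and error $O(n^{-a})$. It equals $\phi_\sigma*F$ outside the $\sigma$-neighborhood of its hyperplanes, which has measure $O(n\sigma)$ in $B$. Since $f$ is bounded, the $L_p$ norm of $f-\phi_\sigma*f$ on the support of $\chi$ is $O(n^{-a}+(n\sigma)^{1/p})$. Commuting $\chi$ with the convolution costs $O(\sigma)$. This proves (10).

Now let $n=2^k$. Choose $F_k$ with $n$ nodes and error $O(n^{-a})$, and put

$$g_k=\phi_{n^{-b}}*(\chi F_k),\qquad h_k=g_k-g_{k-1}.$$

For $k\ge k_0$ we have $g_k\in C_c^\infty(B)$ and $\|\chi f-g_k\|_p\le Cn^{-a}$. So $\|h_k\|_p\le Cn^{-a}$ for $k>k_0$.

*Significant cells.* Fix a small $\eta>0$ and define sets $\Lambda_j$ of cells as follows.

- If $2^j\le n^\eta$, take all cells of level $j$.
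- If $n^\eta<2^j\le n^{b+\eta}$, take the cells whose centers are within distance $(2^b+3)n^\eta\delta$ of a hyperplane of $F_k$ or $F_{k-1}$.
- If $2^j>n^{b+\eta}$, take none.

Then $|\Lambda_j|\le Cn^{1+(d+1)\eta}$. We claim that for $Q\notin\Lambda_j$ and every $M$,

$$c_Q(h_k)\le C_M(2^jn)^{-M}.\tag{11}$$

In the middle range, use

$$(\phi_\sigma*g)_{j,\theta}(t)=\int\phi_\sigma(y)\,g_{j,\theta}(t-\theta\cdot y)\,dy.$$

Both mollifiers have $\sigma\le2^bn^\eta\delta$. So only profile values at distance at least $2n^\eta\delta$ from the hyperplanes are involved. Lemma III.4 with $H=n^\eta$ gives (11), since $n^{-b-\eta}\le\delta<n^{-\eta}$ and the norms $\|F_k\|_2$ are bounded.

In the last range, $|\hat h_k(\xi)|\le C_M(n^{-b}|\xi|)^{-M}$ and $n^{-b}2^j\ge2^{j\eta/(b+\eta)}$. So (11) follows from (1).

*Summation.* By (4), the cells in (11) contribute $O(n^{-M})$ for every $M$. On $\Lambda_j$ take the uniform allocation, which costs $|\Lambda_j|^\alpha\|S_{\Lambda_j}h_k\|_p$. Only $O(\log n)$ of these sets are nonempty. Lemma III.5 and (3) give, after renaming $\eta$,

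$$[c(h_k)]_{\alpha,p}\le C_\eta\,2^{k(\alpha+\kappa'-a+\eta)}\qquad\text{for every }\eta>0.$$

If $\alpha<a-\kappa'$, apply (3) to $\chi f=g_{k_0}+\sum_{k>k_0}h_k$. This proves (i).

With $\alpha=2$, the partial sums satisfy $\|g_k\|_{2,p}\le C2^{k(2+\kappa'-a+\eta)}$. Given $N$, choose $k$ with $2^{k(2+\kappa'+\eta)}\asymp N^2$. Then

$$K_N(\chi f)_p\le C2^{-ka}\le CN^{-2a/(2+\kappa'+\eta)},$$

which proves (ii). □

## IV. UPPER BOUND

As in [1], we sample at random. The objects sampled are ridge hats, which use three nodes each and are supported on slabs.

**Theorem IV.1.** *Let $1-1/p\le\alpha\le2$. For $p<\infty$ and $g\in L_p(B)$,*

$$E_n(g)_p\le Cn^{-\alpha}\|g\|_{\alpha,p},$$

*with $C$ independent of $g$. For $p=\infty$ and $g\in C_c(B)$, the same holds with an extra factor $\log(n+1)$. Consequently $\rho_p(f)\ge\rho_p^*(f)$ for every $f\in L_p(B)$.*

*Proof. Smooth functions.* We first record that

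$$E_n(r)_\infty\le Cn^{-2}\|r\|_{C^{3d+5}(2B)};\tag{12}$$

compare [4]. Multiply $r$ by a cutoff equal to 1 on $B$, and expand in a Fourier series on $[-\pi,\pi]^d$. Give the mode $\xi$ a budget of $n_\xi=\lfloor cn(1+|\xi|)^{-d-1}\rfloor$ nodes. Linear interpolation of this ridge function, or omission when the budget is small, has relative error at most $C(1+|\xi|)^2(1+n_\xi)^{-2}$. Summing over $\xi$ proves (12).

*Finitely many directions.* Let

$$r_j(x)=\int_{\mathbb S}g_{j,\theta}(\theta\cdot x)\,d\theta-\sum_{\theta\in\Theta_j}w_\theta\,g_{j,\theta}(\theta\cdot x).$$

For $x\in2B$, the integrand is a superposition of functions $e^{i\lambda\theta\cdot(x-y)}$ with $|\lambda||x-y|\le6\cdot2^j$. Their Taylor polynomials of degree $24\cdot2^j$ have error at most $e^{-2^j}$. Taking $k$ derivatives in $x$ raises the degree in $\theta$ by $k$. Exactness of the quadrature therefore gives

$$\|r_j\|_{C^k(2B)}\le C_k2^{j(d+k)}e^{-2^j}\|g\|_1.$$

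By (12), any partial sum of the $r_j$ can be approximated with $n$ nodes and error $Cn^{-2}\|g\|_1$.

*Hats.* Expand each profile $w_\theta g_{j,\theta}$ on $[-1,1]$ by linear interpolation on the meshes $2^{-l}\delta$, $l\ge0$. Assign to $Q=(j,\theta,t)$ the initial hat centered at $t$ and all finer hats inside $[t,t+\delta]$.

For each $l$, the cell $Q$ receives at most $2^l$ ridge hats $h$. They satisfy $0\le h\le1$ and are nonzero on disjoint subsets of $P_Q$. Their coefficients satisfy $|a_h|\le C4^{-l}c_Q$, where $c_Q=c_Q(g)$. Truncating in $j$ and then in $l$ causes an arbitrarily small error. So it suffices to approximate a finite sum $\sum a_hh$, with bounds independent of the truncation.

*Sampling.* Take a nearly optimal allocation $\pi$, and put

$$m_Q=n\pi_Q,\qquad u_Q=\max(m_Q,m_Q^2),\qquad q_h=\min(1,4^{-l}u_Q).$$

Keep each hat independently with probability $q_h$, and divide its coefficient by $q_h$. Let $\xi_h$ be the indicator that $h$ is kept. Since $\sum_l2^l\min(1,4^{-l}u_Q)\le4m_Q$, the number $N$ of kept hats has $\mathbb EN\le4n$.

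Only hats with $q_h<1$ cause error, and all sums below are over these. With $y_h=a_hh/q_h$, the error is

$$X=\sum_h(\xi_h-q_h)y_h.$$

We have $|y_h|\le Cc_Q/u_Q$. At any point, the probabilities of the hats of $Q$ that are nonzero there sum to at most $\frac43\min(1,u_Q)$. Hence, for finite $k\in[2,p]$,

$$\sum_{h\text{ of }Q}q_h|y_h|^k\le C\,c_Q^k\,u_Q^{-k}\min(1,u_Q)\,1_{P_Q}\le C(c_Qm_Q^{-\alpha})^k\,1_{P_Q}.\tag{13}$$

The last step uses $\alpha\ge1-1/k$ when $m_Q\le1$, and $\alpha\le2$ when $m_Q\ge1$. Put

$$T=\Big(\sum_Qc_Q^2m_Q^{-2\alpha}1_{P_Q}\Big)^{1/2},\qquad\text{so that}\qquad\|T\|_p\le2n^{-\alpha}\|g\|_{\alpha,p}.$$

*Finite $p$.* Rosenthal's inequality [18] bounds the $p$th moment of a sum of independent centered variables by $C_p$ times the sum of their $p$th moments plus the $p/2$ power of the total variance. With (13), it gives $\mathbb E|X(x)|^p\le CT(x)^p$. So $\mathbb E\|X\|_p\le C\|T\|_p$.

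*The uniform norm.* Normalize $\|T\|_\infty=1$. As $\alpha\ge1$, we have $|y_h|\le C$. Put $V=\sup_x\sum_h\xi_hy_h(x)^2$.

The kept hats cut $B$ into at most $(3N+1)^d$ pieces on which they are all affine. On each piece, for $k=1,2$, the vector $(\xi_hy_h(x)^k)_h$ stays in a subspace of dimension at most $(d+1)^2$, and its length is at most $C\sqrt V$. Apply Hoeffding's inequality to orthonormal bases of these subspaces. For independent random signs $\varepsilon_h$, we get

$$\mathbb E_\varepsilon\sup_x\Big|\sum_h\varepsilon_h\xi_hy_h(x)^k\Big|\le C\sqrt{V\log(N+2)}.$$

Symmetrization with $k=2$, together with (13), Cauchy–Schwarz and Jensen's inequality, gives

$$\mathbb EV\le C+C\sqrt{\log(n+1)\,\mathbb EV}.$$

Thus $\mathbb EV\le C\log(n+1)$. Symmetrization with $k=1$ then gives $\mathbb E\|X\|_\infty\le C\log(n+1)$.

In either case, by Markov's inequality some outcome has $N\le12n$ and error at most three times its mean. We have used at most $37n$ nodes. Rescaling $n$ proves the stated bounds. The last assertion is the case $\alpha=2$, applied to the functions $g$ in the definition of $K_n$. □

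Compact support is needed only to avoid the boundary. For any bounded $f$ and $2\le p\le4$, Theorems III.1 and IV.1 give $\rho_p(\chi f)\ge\rho_p(f)$, while approximating $\chi f$ approximates $f$ wherever $\chi=1$. If $f$ is smooth in a neighborhood of $\mathbb S$, then (12) gives $\rho_p(f)=\rho_p(\chi f)$ for a suitable $\chi$ and every $p$.

## V. RADIAL EXAMPLES AND THE THRESHOLD $p=4$

In this section $d=2$ and $0<\gamma<2$. Let $f_\gamma=\chi\,|x|^\gamma$, where $\chi\in C_c^\infty(B)$ is radial and equals 1 near the origin. By (12), $\rho_p(f_\gamma)=\rho_p(|x|^\gamma)$.

**Corollary V.1.** *The quantity $\|f_\gamma\|_{\alpha,p}$ is finite for $\alpha<1+\gamma-\kappa$ and infinite for $\alpha>1+\gamma-\kappa$. Hence $\rho_p(|x|^\gamma)=\min(2,1+\gamma)$ for $2\le p\le4$.*

*Proof.* At high frequencies, $\hat f_\gamma$ is a nonzero multiple of $|\xi|^{-2-\gamma}$ plus a rapidly decreasing term. By (1), the profiles are $\delta^\gamma\Psi(t/\delta)+O(\delta^M)$, together with their derivatives, where $\Psi$ is a nonzero analytic Schwartz function. Therefore

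$$c_Q\le C_M\delta^{1+\gamma}(1+|t|/\delta)^{-M},\qquad c_Q\ge c\,\delta^{1+\gamma}\quad\text{if }t=0\text{ and }j\text{ is large}.\tag{14}$$

For finiteness, (4) handles the cells with $|t|>\delta^{1-\eta}$. There are $O(\delta^{-1-\eta})$ other cells of level $j$. At most $C\delta^{-\eta}/(|x|+\delta)$ of their slabs contain a given $x$. Since $\|(|x|+\delta)^{-1/2}\|_p\le C\delta^{-\kappa-\eta}$, the uniform allocation costs $\delta^{1+\gamma-\alpha-\kappa-O(\eta)}$. Sum over the levels using (3).

Conversely, take any allocation. At least half of the $\asymp1/\delta$ cells of level $j$ with $t=0$ have $\pi_Q\le C\delta$. Their slabs all contain $\{|x|\le\delta\}$. They have bounded overlap in $\{|x|>1/2\}$, so they cover a set of measure at least $c$ there. Using the first region for $p\ge4$ and the second for $p\le4$ gives

$$[c]_{\alpha,p}\ge c\,\delta^{1+\gamma-\alpha-\kappa}.\tag{15}$$

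Let $\delta\to0$. The last assertion is Theorem II.1(b). □

**Corollary V.2.** *For every $p>4$, we have $\rho_p(f_1)=2$, whereas $\|f_1\|_{\alpha,p}=\infty$ for $\alpha>2-\kappa$, and $\rho_p^*(f_1)\le2-\kappa/2$. Thus parts (a) and (b) of Theorem II.1 fail for $p>4$, and the loss $\kappa$ in Theorem III.1(i) cannot be reduced.*

*Proof.* The support function of a regular $2n$-gon inscribed in the unit circle is a sum of $n$ absolute values of linear functions. It lies between $\cos(\pi/2n)|x|$ and $|x|$, so $\rho_p(f_1)=2$. The second claim is in Corollary V.1.

Suppose $K_n(f_1)_p=O(n^{-2+\eta})$ with $0<\eta<\kappa/2$. Take $n=\delta^{-2}$ and a nearly optimal $g$. Then $\|g\|_{2,p}\le C\delta^{-2\eta}$, and at level $j$,

$$c_Q(f_1-g)\le C\delta^{-1}\|f_1-g\|_p=o(\delta^2).$$

So $g$ inherits the lower bound in (14) at this level. Now (15) gives $\|g\|_{2,p}\ge c\delta^{-\kappa}$, a contradiction. □

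The next theorem exhibits a more basic obstruction. For $\gamma$ slightly above 1, the function $|x|^\gamma$ is smoother than $|x|$, and its amplitude bound (14) is smaller. Yet for $p>4$ it is strictly harder to approximate.

**Theorem V.3.** *Let $4<p\le\infty$. If $1<\gamma<2$, then $\rho_p(|x|^\gamma)\le(3+\gamma-\kappa)/2$. Consequently, for $0<\gamma<2$, we have $\rho_p(|x|^\gamma)=2$ if and only if $\gamma=1$ or $\gamma\ge1+\kappa$.*

*Proof.* For $1<\gamma<2$ and $x\in B$,

$$|x|^\gamma=C_\gamma\int_{\mathbb S}\int_0^1\mathrm{ReLU}(\theta\cdot x-t)\,t^{\gamma-2}\,dt\,d\theta,\qquad C_\gamma>0.\tag{16}$$

Let $F$ have $n$ nodes, with $n$ large. We construct a function orthogonal to $F$ that correlates with $|x|^\gamma$. Fix a small $\eta>0$ and a large integer $M$. In this proof, put $L=\lceil\sqrt n\rceil$ and $\delta=L^{-1-2\eta}$.

*Construction.* Divide the circle into $L$ equal arcs. At least half of them contain at most $4L$ of the directions $\pm\theta_i$, counted with multiplicity. On each such arc $I$, take a smooth bump $\beta_I\ge0$ with integral at least $c/L$ and $|\beta_I^{(k)}|\le C_kL^k$.

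Choose $w_I\in C_c^\infty(1,2)$ with $0\le w_I\le1$ that vanishes at $\pm t_i/\delta$ whenever $\pm\theta_i\in I$. We can arrange that $|w_I^{(k)}|\le C_kL^k$ and that $w_I=1$ on $(1,2)$ outside a set of small fixed measure. Take this measure so small that $\int w_Iv^2\ge\frac12\int_1^2v^2$ for all $v$ in the span of $y^{\gamma-2},1,y,\dots,y^{M-1}$.

Let $v_I$ be $y^{\gamma-2}$ minus its projection in $L_2(w_I\,dy)$ onto the polynomials of degree less than $M$. The $v_I$ form a bounded set in this finite-dimensional span. The function $w_Iv_I$ has $M$ vanishing moments. Since $y^{\gamma-2}$ is not a polynomial,

$$\int w_Iv_I\,y^{\gamma-2}\,dy=\int w_Iv_I^2\,dy\ge c.$$

Define $G(\theta,t)=\sum_I\beta_I(\theta)(w_Iv_I)(t/\delta)$ for $t\ge0$, and extend it by $G(-z)=G(z)$. Then $G\in\mathcal G$ vanishes at every $z_i$, and

$$\int_{\mathbb S}\int_0^1G\,t^{\gamma-2}\,dt\,d\theta\ge c\,\delta^{\gamma-1}.\tag{17}$$

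*The defect $D(G)$ is small.* Let $\ell\le L^{1+\eta}$. By Bernstein's inequality, a polynomial $q$ of degree at most $\ell$ with unit $L_2$ norm has $|q^{(M)}|\le C(1+\ell)^{M+1}$ on $[-1/2,1/2]$. The vanishing moments and Taylor's theorem give $\|\Pi_\ell G_Y\|_{L_2}\le CL^{-\eta M}$.

For $\ell>L^{1+\eta}$, integration by parts on the circle gives $|G_Y|\le C(L/\ell)^M$. Thus $D(G)\le CL^{-10}$ if $M$ is large enough. By (16) and (17), the function $u$ of Lemma III.2 satisfies

$$\int Fu=0,\qquad\int|x|^\gamma u\ge c\,\delta^{\gamma-1},\qquad\|u-UG\|_2\le CL^{-10}.$$

*The norm of $u$.* For $0\le k\le3$, including fractional $k$ by interpolation,

$$\big\||\partial_t|^kG\big\|_{L_2(Z)}\le C\delta^{1/2}(L/\delta)^k.$$

The same bound holds for $tG/\delta$ and for $L^{-1}\partial_\theta G$. So (6) gives $\|UG\|_2\le CL^{5/2}\delta^{-2}$. Differentiating $\widehat{UG}$ in polar coordinates gives

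$$\big\||x|\,UG\big\|_2\le C\Big(\big\||\partial_t|^{5/2}(tG)\big\|+\big\||\partial_t|^{3/2}G\big\|+\big\||\partial_t|^{3/2}\partial_\theta G\big\|\Big)\le CL^{5/2}\delta^{-1},$$

where the three middle norms are in $L_2(Z)$.

Let $1/p'=1-1/p$ and $1/r=1/2-1/p$. By Hölder's inequality,

$$\|UG\|_{p'}\le\big\|(1+|x|/\delta)\,UG\big\|_2\,\big\|(1+|x|/\delta)^{-1}\big\|_r\le CL^{5/2}\delta^{-1-2/p}\log L.$$

The same bound holds for $u$. Therefore

$$\big\||x|^\gamma-F\big\|_p\ge\frac{c\,\delta^{\gamma+2/p}}{L^{5/2}\log L}\ge c\,n^{-(3+\gamma-\kappa)/2-O(\eta)}.$$

This proves the first assertion, and shows that $\rho_p<2$ for $1<\gamma<1+\kappa$. For $\gamma<1$, we have $\rho_p\le\rho_2=1+\gamma<2$. The case $\gamma=1$ is Corollary V.2. For $\gamma\ge1+\kappa$, Corollary V.1 and Theorem IV.1 give $\rho_p=2$. □

## VI. CONCLUSIONS AND FUTURE WORK

For bounded functions supported inside the ball and $2\le p\le4$, independent sampling of ridge hats attains the best exponent of any one-layer ReLU network, up to the cap 2. Above the rate $1-1/p$, this exponent can be read directly from the amplitudes of the function. Below that rate, it is given by a $K$-functional. For Hölder functions with the same support, our bounds in the uniform norm agree within a factor $5/4$.

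The exact uniform exponent of a general function remains open, and we do not know whether $5/4$ is the best factor for our bound. By Theorem V.3, an exact description must explain why $|x|$ is easier in the plane than slightly smoother powers. Sampling that correlates the slabs through a common point seems a natural next step. We have also not treated logarithmic factors, singularities at the boundary, the range $p<2$, or the dependence of the constants on $d$.

## REFERENCES

[1] B. Bailey & M. Telgarsky, *General Bounds for 1-Layer ReLU approximation.* Sampling Theory and Applications (2019).

[2] P. Petrushev, *Direct and converse theorems for spline and rational approximation and Besov spaces.* Lecture Notes in Mathematics **1302** (1988).

[3] A. Barron, *Universal approximation bounds for superpositions of a sigmoidal function.* IEEE Trans. Inform. Theory **39** (1993).

[4] J. Siegel & J. Xu, *High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions.* Appl. Comput. Harmon. Anal. **58** (2022).

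[5] J. Siegel, *Optimal approximation of zonoids and uniform approximation by shallow neural networks.* arXiv:2307.15285.

[6] T. Mao, J. Siegel & J. Xu, *Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform.* arXiv:2408.10996.

[7] V. Konovalov, D. Leviatan & V. Maiorov, *Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions.* J. Approx. Theory **152** (2008).

[8] R. DeVore, R. Nowak, R. Parhi & J. Siegel, *Weighted variation spaces and approximation by shallow ReLU networks.* arXiv:2307.15772.

[9] Y. Liu, T. Mao, J. Siegel & J. Xu, *Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere.* arXiv:2611.00656.

[10] Y. Liu, T. Mao & J. Xu, *Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains.* arXiv:2611.13952.

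[11] E. Candès, *Harmonic analysis of neural networks.* Appl. Comput. Harmon. Anal. **6** (1999).

[12] G. Ongie, R. Willett, D. Soudry & N. Srebro, *A function space view of bounded norm infinite width ReLU nets: the multivariate case.* ICLR (2020).

[13] A. Córdoba, *Geometric Fourier analysis.* Ann. Inst. Fourier **32** (1982).

[14] L. Guth, H. Wang & R. Zhang, *A sharp square function estimate for the cone in $\mathbb R^3$.* Ann. of Math. **192** (2020).

[15] R. DeVore & V. Temlyakov, *Nonlinear approximation by trigonometric sums.* J. Fourier Anal. Appl. **2** (1995).

[16] F. Dai & Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer (2013).

[17] S. Helgason, *The Radon Transform*, 2nd edition. Birkhäuser (1999).

[18] H. Rosenthal, *On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables.* Israel J. Math. **8** (1970).
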